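# Lifelong Best-Arm Identification at the Bayes-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sequence of $m$ fixed-budget best-arm identification (BAI) tasks drawn from an unknown Gaussian prior. The existing guarantee compares the Lifelong Error with an upper bound for one algorithm, and it carries a permanent penalty when the prior variance is misspecified. We give a meta-algorithm that knows neither the prior mean nor the prior variance and competes, with leading constant one, with the exact Bayes-optimal error. For any number of arms $K$ and any budget $n\ge K$, its relative excess error is $O(\log m/m)$ for almost every prior and $O(1/\sqrt m)$ for every prior. Both rates are optimal. The first cannot be improved on any set of priors of positive measure, and the second cannot be improved in the worst case when $K\ge3$.

## 1 Introduction

A platform that runs many small A/B tests can use past tests to build a prior for the next one. Anonymous [2023] formalised this as *Lifelong Best-Arm Identification*. Their algorithm, META-BAYESELIM, learns the mean of a prior $P_*=\mathcal N(\mu_*,\sigma_*^2I_K)$ and relies on a guess $\sigma_0^2=\kappa\sigma_*^2$ of its variance. Their main theorem states that, with probability at least $1-m\delta$, the average error over $m$ tasks is at most

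$$\mathcal E^*\times\frac1m\sum_{s=1}^m\exp\Big(\frac{C_1^\delta}{s}+\frac{C_2^\delta|\kappa-1|}{\sqrt s}+C_3^\delta(\kappa-1)^2\Big).\tag{1}$$

Here $\mathcal E^*$ is of order $\log K\cdot C_{env}\sum_{i,j\in[K]}e^{-(\mu_{*,i}-\mu_{*,j})^2/4\sigma_*^2}$, where $C_{env}^2=K\sigma^2\log_2K/(n\sigma_*^2+K\sigma^2\log_2K)$ and $\sigma^2$ is the noise variance.

The quantity $\mathcal E^*$ is an upper bound on the error of one policy, BAYESELIM [Atsidakou et al., 2022]. So (1) does not show that the learner approaches the best achievable error, even when $\kappa=1$. The sharper misspecification bound of Nguyen et al. [2025] is also relative to an upper bound. We consider two questions:

1. How much does the Bayes-optimal policy lose when it is computed for the wrong prior?
2. How fast can the Bayes-optimal error be approached when both $\mu_*$ and $\sigma_*$ are unknown?

Lemma 1 answers the first. The relative loss is always at most of first order in the misspecification, and for almost every prior it is of second order. Theorem 1 turns this into a bound on the Lifelong Error, and Theorem 2 shows that its dependence on $m$ is optimal.

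**Notation.** We write $[K]=\{1,\dots,K\}$, $\mathbf e_i$ for the basis vectors, $\|\cdot\|$ for the Euclidean norm and $i_*=\arg\max_i\theta_i$. The letter $C$ denotes universal constants. "Almost every prior" refers to Lebesgue measure on the mean and the variance.

## 2 Problem setting

Fix $n\ge K\ge2$ and a known noise variance $\sigma^2>0$. A *prior* is a law $P=\mathcal N(\mu,uI_K)$ with $u>0$, identified with $(\mu,u)$. Tasks are drawn independently from an unknown prior $P_*=(\mu_*,u_*)$, where $u_*=\sigma_*^2$.

**Bayesian Fixed-Budget BAI.** In a task $\theta\in\mathbb R^K$, a pull of arm $i$ returns an independent $\mathcal N(\theta_i,\sigma^2)$ reward. A policy $\pi$ makes $n$ adaptive, possibly randomised, pulls and then recommends an arm $J$. Its error is
$$\mathrm{err}(\pi,P)=\mathbb E_{\theta\sim P}\big[\mathbb P_\pi(J\ne i_*\mid\theta)\big].$$
This is positive, because posteriors have full support.

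**Lifelong Error Probability.** A meta-policy chooses the policy $\pi_s$ of task $s$ from the data of earlier tasks. Following Anonymous [2023], we evaluate it by
$$\mathcal{LE}(m;P_*)=\frac1m\sum_{s=1}^m\mathrm{err}(\pi_s,P_*).$$

**Bayes-optimal oracle.** We treat two policy classes $\Pi$ together. The main one, $\Pi_{\rm all}$, contains all policies. The class $\Pi_1$ contains those that pull every arm at least once, such as BAYESELIM. Set
$$\mathrm{opt}(P)=\min_{\pi\in\Pi}\mathrm{err}(\pi,P),\qquad L(P)=1-\log\mathrm{opt}(P).$$
Let $\pi_P$ be the minimiser given by backward induction, with ties broken by index.

An optimal policy may skip arms, which deprives the meta-learner of data. Let $\mathrm{opt}^{-i}(P)$ be the least error of a policy that never pulls arm $i$, although it may recommend it. Define the *exploration gap*
$$g(P)=\min_i\mathrm{opt}^{-i}(P)-\mathrm{opt}(P)\quad\text{if }\Pi=\Pi_{\rm all},\qquad g(P)=1\quad\text{if }\Pi=\Pi_1.$$
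We measure misspecification by the symmetric quantity
$$d(P,\tilde P)^2=\frac{\|\mu-\tilde\mu\|^2}{\min(u,\tilde u)}+\frac{K(u-\tilde u)^2}{2\min(u,\tilde u)^2}.$$

## 3 Meta-*BayesPlan*

> **Algorithm 1** META-BAYESPLAN
>
> **Input:** $n$, $\sigma^2$, $\delta$, the class $\Pi$, and a default policy $\pi^0\in\Pi_1$.
>
> **For** $s=1,2,\dots$
> 1. Let $N=N_s$ be the minimum, over arms, of the number of earlier tasks in which the arm was pulled.
> 2. If $N\ge1$, compute $\hat P=(\hat\mu,\hat u)$ by (2). If also $\hat u>0$, compute $r$ by (3).
> 3. If $N\ge1$, $\hat u>0$ and $r\le\min\{g(\hat P)/4,\ 1/(14L(\hat P))\}$, run $\pi_{\hat P}$. This is a *planned* task.
> 4. Otherwise run $\pi^0$. This is a *default* task.

Let $X_{k,i}$ be the first reward of arm $i$ in the $k$-th task in which that arm is pulled, and let $X_k=(X_{k,i})_{i\in[K]}$. The estimates are

$$\hat\mu=\frac1N\sum_{k\le N}X_k,\qquad\hat V=\frac1{KN}\sum_{k\le N}\|X_k-\hat\mu\|^2,\qquad\hat u=\hat V-\sigma^2,\tag{2}$$

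and their confidence radius is

$$r=\frac{2\varepsilon_N\hat V}{\hat u},\qquad\varepsilon_N=7\sqrt{\frac{K+\log(20N^2/\delta)}{N}}.\tag{3}$$

**Remark 1 (Inputs and computation).** The algorithm needs no meta-prior, no bounds on $(\mu_*,\sigma_*)$ and no horizon. It does need the dynamic programs behind $\pi_{\hat P}$, $L(\hat P)$ and $g(\hat P)$. Our results are statistical, and we make no claim of computational efficiency.

## 4 Analysis

We first bound the loss of a single planned task. We then show that planned tasks gather enough data to keep improving the prior.

### 4.1 Main results

**Lemma 1 (Cost of misspecification).**

*(a) For all priors $P,\tilde P$,*
$$\mathrm{err}(\pi_{\tilde P},P)\le\mathrm{opt}(P)\,e^{7L(P)\,d(P,\tilde P)}.$$

*(b) Let $\Lambda(P)\in[0,\infty]$ be the smallest constant such that*
$$\mathrm{err}(\pi_{\tilde P},P)\le\mathrm{opt}(P)\,e^{\Lambda(P)L(P)^2d(P,\tilde P)^2}\quad\text{for all }\tilde P\neq P.$$
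*Draw $\mu\sim\mathcal N(\mu_q,\sigma_q^2I_K)$ and, independently, $u$ uniformly in $[u_0,2u_0]$. With probability at least $1-\delta$,*
$$\Lambda(P)\le CK^2\big(1+\sqrt{u_0}/\sigma_q\big)/\delta.\tag{4}$$
*In particular, $\Lambda(P)<\infty$ for almost every $P$.*

*(c) If $K=2$, then $\Lambda(P)<\infty$ for every $P$.*

The bound (4) depends on neither $n$ nor $\sigma$, and it requires no margin condition.

**Lemma 2 (Optimal policies explore).** *For every prior $P$, we have $\inf_{n\ge K}g(P)>0$. Under $P$, the policy $\pi_P$ pulls each arm with probability at least $g(P)$.*

Lemma 1 is proved in Section 4.2. Lemma 2 and the following theorem are proved in Appendix A.

**Theorem 1.** *Let $n\ge K\ge2$, $\delta\in(0,1)$, and let $P_*$ be any prior. Write $L,g,\Lambda$ for the values at $P_*$, and set*
$$\rho=1+\frac{\sigma^2}{\sigma_*^2},\qquad D=\frac{\rho^2L^2}{g}\Big(K+\log\frac1\delta\Big),\qquad\Gamma=\rho^2(L^2+g^{-2}),\qquad N_0=C\,\Gamma\Big(K+\log\frac\Gamma\delta\Big).$$
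*For each $m\ge1$, with probability at least $1-\delta$, META-BAYESPLAN satisfies*

$$\mathcal{LE}(m;P_*)\le\underbrace{\mathrm{opt}(P_*)}_{\text{optimal error}}\times\underbrace{\left(1+C\min\left\{\sqrt{\frac Dm},\ \frac{\Lambda D\log(em)}{m}\right\}\right)}_{\text{cost of learning }\mu_*\text{ and }\sigma_*}+\frac{N_0}{m}\,\mathrm{err}(\pi^0,P_*),\tag{5}$$

*and no task has error above $2\,\mathrm{err}(\pi^0,P_*)$. Inequality (5) also holds for $\mathbb E[\mathcal{LE}]$, with $\log(1/\delta)$ deleted from $D$ and $\delta$ added to the right-hand side.*

Theorem 1 improves on (1) in three ways.

- The benchmark is the least error of any adaptive policy that knows $P_*$, and its coefficient tends to one.
- No variance is supplied, and no permanent penalty appears. The excess vanishes for every $P_*$.
- For almost every prior, the excess over this stronger benchmark is $O(\log m/m)$. The bound (1) reaches that rate only relative to $\mathcal E^*$, and only when $\kappa=1$.

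Nothing is lost for small $m$. If $\pi^0$ is uniform sampling, then $\mathrm{err}(\pi^0,P_*)\le C\mathcal E^*$ (Appendix A.4), so our guarantee is never worse than (1) by more than a universal factor.

For $\Pi_{\rm all}$, the gap $g$ is bounded below uniformly in $n$, but it can be very small when some arm is rarely the best. For $\Pi_1$ we have $g=1$, and the benchmark is still at most the true error of BAYESELIM run with $P_*$.

**Remark 2 (Known variance).** If $\sigma_*$ is given, use $\hat V=\sigma_*^2+\sigma^2$ and define $\Lambda$ using only priors $\tilde P$ of variance $\sigma_*^2$. The proofs are unchanged, except that the coordinate $y_0$ is dropped in Section 4.2. Then (4) holds with $u_0=\sigma_*^2$, for *every* $\sigma_*$, under the meta-prior $\mu_*\sim\mathcal N(\mu_q,\sigma_q^2I_K)$. This is the hierarchical model of Anonymous [2023] with $\kappa=1$.

### 4.2 Proof of Lemma 1

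Let $\ell_\pi(P)=1-\log\mathrm{err}(\pi,P)$ and $w_\pi=1/\ell_\pi\in(0,1]$. Then $L=\max_\pi\ell_\pi$, and we set $W=1/L=\min_\pi w_\pi$. Consider the segment joining two priors in the coordinates $(\mu,u)$, parametrised by $[0,1]$, and let $d$ be the value of $d(\cdot,\cdot)$ at its endpoints. Lemma 3 in Appendix A shows that every policy satisfies

$$|(\log\ell_\pi)'|\le3.5\,d,\qquad w_\pi''\le22\,d^2.\tag{6}$$

**(a)** For $\pi=\pi_{\tilde P}$, two applications of (6) give
$$\ell_\pi(P)\ge e^{-3.5d}L(\tilde P)\ge e^{-7d}L(P).$$
Hence $\log(\mathrm{err}(\pi,P)/\mathrm{opt}(P))=L(P)-\ell_\pi(P)\le7L(P)d$.

**(b)** Since $L-\ell_\pi=L\ell_\pi(w_\pi-W)\le L^2(w_\pi-W)$, it suffices to bound $(w_\pi(P)-W(P))/d^2$ for $\pi=\pi_{\tilde P}$.

*Concavity.* Use the coordinates $y=(y_0,\dots,y_K)=(\sqrt K\,u/u_0,\ \mu/\sqrt{u_0})$, and let $U=\{y_0>\sqrt K/2\}$. Two points of $U$ that differ by $h$ have $d^2\le2\|h\|^2$. By (6), each $w_\pi$ is $5$-Lipschitz on $U$, and $G_\pi=w_\pi-22\|y\|^2$ is concave on $U$. Taking minima, $W$ is $5$-Lipschitz and $G=W-22\|y\|^2$ is concave.

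*Reduction to second differences.* Let $P$ have coordinates $y$, with $u\in[u_0,2u_0]$, and let $\tilde P$ have coordinates $y+h$. Then $\|h\|^2\le8d^2$. Define
$$\Delta(z)=2G(y)-G(y+z)-G(y-z),\qquad M_i(y)=\sup_{0<t<\sqrt K/2}\Delta(t\mathbf e_i)/t^2.$$
If $\|h\|>1/5$, then $w_\pi(y)-W(y)\le1\le25\|h\|^2$.

Otherwise $t:=2\|h\|_1\le2\sqrt{K+1}\,\|h\|<\sqrt K/2$, so all points used below lie in $U$. We have $G_\pi\ge G$, with equality at $y+h$. Concavity of $G_\pi$ and of $G$ therefore gives
$$G_\pi(y)\le2G(y+h)-G(y+2h),\qquad2G(y+h)\le3G(y)-G(y-2h).$$
Hence $w_\pi(y)-W(y)=G_\pi(y)-G(y)\le\Delta(2h)$. The function $\Delta$ is convex and even, and $2h$ lies in the convex hull of the points $\pm t\mathbf e_i$. So
$$\Delta(2h)\le t^2\max_iM_i(y)\le6K\|h\|^2\max_iM_i(y).$$
The two cases together yield

$$\Lambda(P)\le\max\Big\{200,\ 48K\max_{0\le i\le K}M_i(y)\Big\}.\tag{7}$$

*Tail of $M_i$.* Fix all coordinates except $y_i$. On the part of this line inside $U$, the distribution $\nu=-\partial_i^2G$ is a nonnegative measure. Since $W$ is $5$-Lipschitz, an interval of length $l$ has $\nu$-mass at most $44l+10$. Moreover,
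$$\Delta(t\mathbf e_i)=\int(t-|z-y_i|)_+\,\nu(dz)\le t\,\nu\big((y_i-t,y_i+t)\big).$$
Values $t\ge1$ thus contribute at most $98$ to $M_i$.

The Hardy–Littlewood inequality [Rudin, 1987, Chapter 7] states that, for a finite measure $\nu'$ on $\mathbb R$, the set $\{x:\sup_t\nu'((x-t,x+t))/(2t)>\lambda\}$ has length at most $3\nu'(\mathbb R)/\lambda$. Apply it to the restriction of $\nu$ to the $1$-neighbourhood of a unit interval. For $\lambda\ge98$, the points of that interval where $M_i>\lambda$ have total length at most $C/\lambda$.

The coordinates of the random prior are independent, and each has a unimodal density $p$ bounded by $1+\sqrt{u_0}/\sigma_q$. The suprema of $p$ over consecutive unit intervals sum to at most $1+2\max p$. Therefore
$$\mathbb P(M_i>\lambda)\le C(1+\sqrt{u_0}/\sigma_q)/\lambda.$$
A union bound over $i$ and (7) prove (4). Letting $\delta\to0$ for each $u_0\in\{2^k:k\in\mathbb Z\}$ gives finiteness almost everywhere.

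**(c)** For $K=2$, Lemma 4 shows that $\mathrm{opt}$ is smooth. Then $G$ is smooth, every $M_i(y)$ is finite, and (7) applies with $u_0=u$. ∎

## 5 Lower bounds

Take $\Pi=\Pi_{\rm all}$, fix $\sigma_*$, and write $P_\mu=(\mu,\sigma_*^2)$. The expected excess of a meta-policy is
$$R_m(\mu)=\mathbb E[\mathcal{LE}(m;P_\mu)]-\mathrm{opt}(P_\mu)\ge0.$$

**Theorem 2.** *Fix $K\ge2$, $n\ge1$, $\sigma$ and $\sigma_*$. The following hold for every meta-policy, even one that knows $\sigma_*$ and $m$. The constants $c>0$ and $m_0$ do not depend on the meta-policy.*

*(a) For every bounded Borel set $\mathcal A\subset\mathbb R^K$ of positive measure, there are $c,m_0$ such that $\int_{\mathcal A}R_m(\mu)\,d\mu\ge c\log m/m$ for $m\ge m_0$. Consequently, $\limsup_m mR_m(\mu)/\log m>0$ for almost every $\mu$.*

*(b) If $K\ge3$, there are $c,m_0$ such that $\sup_{\|\mu\|\le\sigma_*/\sqrt m}R_m(\mu)\ge c/\sqrt m$ for $m\ge m_0$.*

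The proof is in Appendix B. Part (b) rests on the fact that, with three or more arms, $\mathrm{opt}$ has a kink at equal prior means for every budget.

Now take $\delta=1/m$ in Theorem 1. The expected excess is $O(\log m/m)$ for almost every prior, and for every prior when $K=2$. It is also $O(1/\sqrt m)$ uniformly on compact sets of priors, because $g$ and $L$ are continuous and positive. Theorem 2 shows that both terms of the minimum in (5) have the optimal order in $m$.

## 6 Related Work

Bayesian fixed-budget BAI with a known prior was analysed by Atsidakou et al. [2022]. Nguyen et al. [2025] obtained tighter bounds for fixed allocations, and a misspecification bound for the uniform one. The optimal policy is the solution of a dynamic program, studied in ranking and selection by Peng et al. [2018]. The lifelong setting and its metric are due to Anonymous [2023].

In meta-learning for bandits, Kveton et al. [2021] learn a prior for Thompson sampling and Azizi et al. [2023] study simple regret. Simchowitz et al. [2021] bound the loss of Bayesian algorithms linearly in the total variation between priors. They also estimate Gaussian means and covariances from exploration episodes and plug them in. We follow this plug-in principle. Our sensitivity bound is multiplicative and almost everywhere quadratic, and Lemma 2 removes the need for continued forced exploration.

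The closest oracle inequalities we know come from empirical Bayes. You [2026] chooses a one-shot design from $m$ given historical studies. With a Gaussian prior, the regret is of order $m^{-1/2}$, and of order $m^{-1}$ under additional smoothness and second-order conditions. Coey and Hung [2022] prove fast rates for non-adaptive selection. Here the oracle is fully adaptive, the learner must collect its own data, and the second-order condition is proved for almost every prior.

Several ideas in the proofs are classical. Lemma 1(b) is a quantitative relative of Alexandrov's theorem that concave functions are twice differentiable almost everywhere. Lemma 4 parallels the two-alternative optimality result of Frazier et al. [2008] for expected reward. The lower bounds use Le Cam's method, and the almost-everywhere form of Theorem 2(a) follows the spirit of Rissanen [1984].

## 7 Conclusion

A lifelong learner can approach the Bayes-optimal error without knowing the mean or the variance of the prior. For $n\ge K$, the optimal excess is of order $\log m/m$ for almost every prior. With three or more arms, it is of order $1/\sqrt m$ in the worst case.

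**Sharp constants.** Our bounds match in $m$ only. The optimal dependence on $n$, $K$ and $g$ remains open.

**Fewer pulls than arms.** The proof of Lemma 2 needs $n\ge K$. For smaller budgets, forced exploration may be necessary and the rates may change.

**Efficient planning.** It would be useful to obtain (5) with a tractable approximation of $\pi_{\hat P}$.

## A Detailed proofs

| Notation | Meaning |
|---|---|
| $v_k=(1/u+k/\sigma^2)^{-1}$ | posterior variance of an arm after $k$ pulls |
| $V=u_*+\sigma^2=\rho u_*$ | variance of a first reward |
| $\eta_N=\big(\lVert\hat\mu-\mu_*\rVert^2/V+K(\hat V/V-1)^2\big)^{1/2}$ | error of the estimates (2) at sample size $N$ |

Given the past, the $(k+1)$-th pull of an arm changes its posterior mean by a $\mathcal N(0,v_k-v_{k+1})$ increment.

Until an arm is first pulled in a task, its mean in that task is independent of everything observed and of the other arms. We may therefore generate, for each arm, an infinite stack of independent blocks, each holding a mean and its rewards. The next block is opened whenever a new task first pulls that arm. Then $X_1,X_2,\dots$ are i.i.d. $\mathcal N(\mu_*,VI_K)$, and $\eta_N$ is defined for all $N$.

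### A.1 Main Lemmas

**Lemma 3.** *Let $(P_t)_{t\in[0,1]}$ interpolate linearly in $(\mu,u)$ between $P$ and $\tilde P$, and let $d=d(P,\tilde P)$. For every policy, $f(t)=\mathrm{err}(\pi,P_t)$ satisfies $|f'|\le d/2$, and (6) holds. The bound $|f'|\le d/2$ also holds for the probability of pulling a given arm. Consequently,*
$$|g(P)-g(\tilde P)|\le d,\qquad L(P)\le e^{3.5d}L(\tilde P).\tag{8}$$

**Lemma 4.** *Let $K=2$. For $0<R<2u$, let $\psi(R)=\mathbb P(M(M+\xi)<0)$, where $M\sim\mathcal N(\mu_1-\mu_2,2u-R)$ and $\xi\sim\mathcal N(0,R)$ are independent. Then $\psi$ is strictly increasing, and the fixed allocation $(k,n-k)$ has optimal error $\psi(v_k+v_{n-k})$. For both classes, $\mathrm{opt}(P)=\psi(v_{\lfloor n/2\rfloor}+v_{\lceil n/2\rceil})$, which is smooth in $(\mu,u)$.*

**Lemma 5.** *For every integer $M$ and every $x>0$ with $K+x\le M$,*
$$\mathbb P\Big(\sup_{N\ge M}\eta_N>7\sqrt{(K+x)/M}\Big)\le3e^{-x}.$$

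### A.2 Proof of technical Lemmas

**Proof of Lemma 3.** Write $f(t)=\mathbb E_{P_t}[\varphi(\theta)]$, where $\varphi\in[0,1]$ does not depend on $t$. Put
$$Z=\frac{\theta-\mu_t}{\sqrt{u_t}},\qquad a=\frac{\tilde\mu-\mu}{\sqrt{u_t}},\qquad b=\frac{\tilde u-u}{u_t}.$$
The first two derivatives in $t$ of the log-density of $P_t$ are
$$S=\langle a,Z\rangle+\tfrac b2(\|Z\|^2-K),\qquad S'=\tfrac12Kb^2-\|a+bZ\|^2.$$
We have $\mathbb ES=0$, $\mathbb ES^2=\|a\|^2+Kb^2/2\le d^2$ and $S'\le d^2$. Differentiating under the integral gives
$$f'=\mathbb E[\varphi S]=\mathbb E[(\varphi-\tfrac12)S],\qquad f''=\mathbb E[\varphi(S^2+S')].\tag{9}$$
Hence $|f'|\le d/2$ for any $\varphi$ with values in $[0,1]$.

By Gaussian hypercontractivity, a polynomial of degree at most two in $Z$ satisfies $\|S\|_{L^p}\le(p-1)\|S\|_{L^2}$ for $p\ge2$ [Janson, 1997, Chapter 5]. Let $\ell=1-\log f\ge1$, so that $f^{-1/\ell}\le e$. Hölder's inequality gives
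$$\mathbb E[\varphi S^2]\le f^{1-1/\ell}\|S\|_{L^{2\ell}}^2\le e(2\ell-1)^2fd^2.$$
Therefore $f''\le11\ell^2fd^2$ and, by Cauchy–Schwarz, $(f')^2\le11\ell^2f^2d^2$. It follows that $|(\log\ell)'|=|f'|/(f\ell)\le3.5d$ and
$$\Big(\frac1\ell\Big)''=\frac{f''}{f\ell^2}+\frac{(f')^2}{f^2\ell^2}\Big(\frac2\ell-1\Big)\le22d^2.$$
Integrating in $t$ and optimising over policies gives (8). ∎

**Proof of Lemma 4.** Under any policy, the posterior of $\theta_1-\theta_2$ after $t$ pulls is $\mathcal N(M_t,R_t)$. Here $R_t$ is predictable, and $M_t-M_{t-1}$ is conditionally $\mathcal N(0,R_{t-1}-R_t)$. So $\exp(\mathrm i\lambda M_t-\lambda^2R_t/2)$ is a martingale. If the final variance is a constant $R$, the final mean is therefore $\mathcal N(\mu_1-\mu_2,2u-R)$, and the optimal error is $\psi(R)$.

One extra Gaussian observation of $\theta_1-\theta_2$, with a noise level chosen from the past, lowers the variance to any prescribed smaller positive value. It cannot increase the optimal error. It strictly decreases it whenever the variance strictly decreases, because it then flips the sign of the posterior mean with positive probability. Thus $\psi$ is strictly increasing.

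Since $k\mapsto v_k$ is convex, every policy has $R_n\ge R_{\min}:=v_{\lfloor n/2\rfloor}+v_{\lceil n/2\rceil}$. Lowering $R_n$ to $R_{\min}$ shows that its error is at least $\psi(R_{\min})$, which the balanced allocation attains. This value is the mass of a fixed set under a nondegenerate Gaussian law whose parameters are smooth in $(\mu,u)$, so it is smooth. ∎

**Proof of Lemma 2.** The claims are immediate for $\Pi_1$, so let $\Pi=\Pi_{\rm all}$. Modify $\pi_P$ so that it avoids arm $i$ from the moment it would first pull it. The error grows by at most the probability that $\pi_P$ pulls $i$. That probability is thus at least $\mathrm{opt}^{-i}-\mathrm{opt}\ge g$.

We prove $\mathrm{opt}^{-i}>\mathrm{opt}$ for $n\ge K$ by induction on $K$. For $K=2$ it follows from Lemma 4, since strict convexity gives $v_0+v_n>R_{\min}$ when $n\ge2$.

Let $K\ge3$. Take a deterministic policy that attains $\mathrm{opt}^{-i}$. Let $j\ne i$ be its first pull and $Y$ the reward. Let $F^{-i}(y)\ge F(y)$ be the optimal continuation errors given $Y=y$, with and without the ban on arm $i$. Then
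$$\mathrm{opt}^{-i}-\mathrm{opt}\ge\mathbb E[F^{-i}(Y)-F(Y)].$$
Replace the target $i_*$ by the best arm of $[K]\setminus\{j\}$. This changes the error of every continuation by at most $\mathbb P(i_*=j\mid Y=y)$, which tends to $0$ as $y\to-\infty$.

For the new target, arm $j$ is never correct, and it is independent of the other arms. Its pulls can be simulated by randomisation, while an arm outside $\{i,j\}$ is pulled and ignored. The two optimal errors then equal those of the problem with arms $[K]\setminus\{j\}$ and budget $n-1\ge K-1$. By induction, $F^{-i}(y)-F(y)$ has a positive limit as $y\to-\infty$. Since $Y$ has full support, its expectation is positive.

For uniformity in $n$, let $q=\mathbb P(i_*=i\mid(\theta_j)_{j\ne i})\in(0,1)$. If arm $i$ is never pulled, then $J$ is conditionally independent of $\theta_i$ given the other means. So $\mathrm{opt}^{-i}\ge\mathbb E\min(q,1-q)>0$ for all $n$. Uniform sampling shows that $\mathrm{opt}\to0$ as $n\to\infty$. Hence $\inf_{n\ge K}g>0$. ∎

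**Proof of Lemma 5.** Let $\xi_k=(X_k-\mu_*)/\sqrt V$, and set
$$A_N=\Big\|\frac1N\sum_{k\le N}\xi_k\Big\|^2,\qquad B_N=\frac1{KN}\sum_{k\le N}(\|\xi_k\|^2-K).$$
Then $\eta_N^2=A_N+K(B_N-A_N/K)^2$.

Averages of i.i.d. variables form a reverse martingale. By Doob's inequality, the Chernoff bounds at $N=M$ therefore hold for the suprema over $N\ge M$. Put $z=(K+x)/M\le1$. Since $\mathbb Ee^{MA_M/4}=2^{K/2}$, we have $\sup_NA_N\le4z$ outside an event of probability $e^{-x}$.

The Chernoff bound $\mathbb P(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$ [Laurent and Massart, 2000], with $k=KM$, gives $\sqrt K\sup_N|B_N|\le(2+\sqrt2)\sqrt z$ outside an event of probability $2e^{-x}$. When both bounds hold, $\eta_N^2\le4z+(2+3\sqrt2)^2z\le49z$. ∎

### A.3 Proof of Theorem 1

Call an integer $N\ge0$ *good* if $N=0$, or $\varepsilon_N>7$, or $\eta_N\le\varepsilon_N$. By Lemma 5, all $N$ are good with probability at least $1-\sum_{N\ge1}3\delta/(20N^2)\ge1-\delta/4$. Write $d_s=d(\hat P,P_*)$ for the estimate of task $s$.

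**Step 1: the radius is valid.** Suppose that $N=N_s\ge1$ is good, $\hat u>0$ and $r\le1/4$. Then $\varepsilon_N\le1/8$, so $V\le8\hat V/7$ and
$$|\hat u-u_*|\le\varepsilon_NV\le4r\hat u/7\le\hat u/7.$$
Thus $\min(\hat u,u_*)$ is at least $6\hat u/7$ and at least $7u_*/8$. Since $d_s\le\eta_NV/\min(\hat u,u_*)$,
$$d_s\le r,\qquad d_s\le2\rho\,\eta_N.\tag{10}$$

**Step 2: planned tasks are safe and explore.** Consider a planned task with $N_s$ good. By (8) and (10), $L\le e^{1/4}L(\hat P)$, so $7Ld_s\le e^{1/4}/2<\log2$. Lemma 1 gives
$$\mathrm{err}(\pi_s,P_*)\le2\,\mathrm{opt}(P_*)\le2\,\mathrm{err}(\pi^0,P_*).$$
Using $e^t\le1+2t$ on $[0,\log2]$, it also gives
$$\mathrm{err}(\pi_s,P_*)\le\mathrm{opt}(P_*)\big(1+2\min\{7Ld_s,\ \Lambda L^2d_s^2\}\big),\tag{11}$$
where the second entry is omitted if $\Lambda=\infty$.

Moreover, $g\le g(\hat P)+d_s\le5g(\hat P)/4$. By Lemmas 2 and 3, under $P_*$ each arm is pulled with conditional probability at least $g(\hat P)-d_s/2\ge7g(\hat P)/8\ge g/2$.

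**Step 3: there are few default tasks.** Let $\gamma=\min\{g/5,1/(20L)\}$. If the constant in $N_0$ is large enough, then $4\rho\varepsilon_N\le\gamma$ for all $N\ge\lfloor N_0\rfloor$.

For such a good $N$, we have $|\hat u-u_*|\le\varepsilon_N\rho u_*\le u_*/80$. Hence $\hat u>0$, $\hat V/\hat u\le2\rho$ and $r\le\gamma$. By (8) and (10), $g(\hat P)\ge4g/5$ and $L(\hat P)\le1.2L$, so the task is planned.

Each default task raises $N_s$ by one. When all $N$ are good, there are therefore at most $N_0$ default tasks.

**Step 4: the counts grow linearly.** Let $I_{s,i}$ indicate that arm $i$ is pulled in task $s$ or that $N_s$ is not good. Its conditional mean given the earlier tasks is at least $g/2$. So $\exp(0.3g(s-1)-\sum_{t<s}I_{t,i})$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/4$,
$$\sum_{t<s}I_{t,i}\ge0.3g(s-1)-\log(4K/\delta)\quad\text{for all }s,i.$$
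Let $\Omega$ be the event that this holds and all $N$ are good, so that $\mathbb P(\Omega)\ge1-\delta/2$.

A planned task has $\varepsilon_{N_s}\le1$, and hence $N_s\ge1+\log(4K/\delta)$. Adding the two lower bounds on $N_s$ shows that, on $\Omega$, every planned task has $N_s\ge gs/7$.

**Step 5: summation.** Set
$$k_s=\lceil gs/7\rceil,\qquad Y_s=\min\Big\{1,\sup_{N\ge k_s}\eta_N\Big\},\qquad Z_s=(k_sY_s^2/49-K)_+.$$
Then $\mathbb P(Z_s>x)\le3e^{-x}$ for all $x>0$. This is Lemma 5 when $K+x\le k_s$, and the event is empty otherwise. Hence $\mathbb EZ_s\le3$ and $\mathbb Ee^{Z_s/2}\le4$. By (10), on $\Omega$ every planned task has
$$d_s^2\le C\rho^2(K+Z_s)/(gs).\tag{12}$$

For any fixed probability vector $(\alpha_s)_{s\le m}$, Jensen's and Markov's inequalities give $\sum_s\alpha_sZ_s\le2\log(16/\delta)$ with probability at least $1-\delta/4$. Apply this with $\alpha_s\propto1/s$ and with $\alpha_s\propto1/\sqrt s$, using concavity of the square root in the second case. With overall probability at least $1-\delta$, the sums over planned tasks satisfy
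$$L^2\sum_sd_s^2\le CD\log(em),\qquad L\sum_sd_s\le C\sqrt{Dm}.$$
Together with (11) and Step 3, this proves (5). For the expectation, use (12) and $\mathbb EZ_s\le3$ on $\Omega$, and $\mathcal{LE}\le1$ outside $\Omega$. ∎

### A.4 Error of uniform sampling

Let $\pi^0$ recommend the best empirical mean after $\lfloor n/K\rfloor$ pulls of each arm. Let $\xi$ be the vector of sampling errors, which is independent of $\theta$. If $J=i\ne i_*$, then $\theta_i$ lies below $\max_{j\ne i}\theta_j$ by at most $2\|\xi\|_\infty$. The density of $\theta_i$ is at most $1/\sigma_*$, so
$$\mathrm{err}(\pi^0,P_*)\le\min\Big\{1,\ \frac{2K\,\mathbb E\|\xi\|_\infty}{\sigma_*}\Big\}\le\min\Big\{1,\ CK\sqrt{\frac{K\sigma^2\log_2K}{n\sigma_*^2}}\Big\}\le CK\,C_{env}.$$
The $K$ terms with $i=j$ in $\mathcal E^*$ show that this is at most $C\mathcal E^*$.

## B Proof of the lower bounds

Here $u=\sigma_*^2$ and $\mathrm{ex}(\pi,\mu)=\mathrm{err}(\pi,P_\mu)-\mathrm{opt}(P_\mu)$. For the complete history $H$ of a task, $\bar\mu_j$ is the posterior mean of arm $j$ and $p_j=\mathbb P(i_*=j\mid H)$. Lowercase constants and $O(\cdot)$ may depend on $K,n,\sigma,\sigma_*$.

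### B.1 Two single-task lemmas

**Lemma 6.** *For every bounded $\mathcal A$ there is $c>0$ such that, for all $\mu\in\mathcal A$, all $h\in(0,1]$ and all policies $\pi$,*
$$\mathrm{ex}(\pi,\mu)+\sum_{i=1}^K\mathrm{ex}(\pi,\mu+h\mathbf e_i)\ge ch^2.$$

**Proof.** By conditioning on its random seed, we may assume that $\pi$ is deterministic. Optimising only its recommendation shows that $\mathrm{ex}(\pi,\mu)\ge\mathbb E_\mu[\max_jp_j-p_J]$.

Fix the first $n-1$ rewards in $[-1,1]$. They determine the last arm pulled, say $i$. Let $F(y)=p_i-\max_{j\ne i}p_j$, computed under $P_\mu$ when the last reward is $y$.

As $y$ increases, each $p_j$ with $j\ne i$ decreases, and $p_i$ increases from $0$ to $1$. The derivative of $p_i$ is positive and continuous in the posterior means, and there are finitely many possible vectors of pull counts. So $F$ has a unique zero $y^\circ$, which is bounded uniformly over $\mu$, $\pi$ and the fixed rewards. Likewise, on any fixed bounded interval, the slope of $F$ is uniformly bounded below by a positive constant.

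Under $P_{\mu+h\mathbf e_i}$ the corresponding function is $F(y+h\sigma^2/u)$. Let $y$ lie in the middle third of $[y^\circ-h\sigma^2/u,\ y^\circ]$. Recommending $i$ then loses at least $c_1h$ under $P_\mu$. Recommending any other arm loses at least $c_1h$ under $P_{\mu+h\mathbf e_i}$.

On this bounded set of reward sequences, the density under each of the $K+1$ priors is bounded below. The set has volume $2^{n-1}h\sigma^2/(3u)$, and integrating over it proves the claim. ∎

**Lemma 7.** *If $K\ge3$ and $n\ge1$, some optimal policy for $P_0$ satisfies $\mathbb E[(\theta_2-\theta_3)\mathbf 1\{J=i_*\}]>0$.*

**Proof.** We first analyse states in which arm 1 is far ahead, and then use them to build the policy.

*Step 1: a claim.* Consider a state in which only arm 1 has been pulled, $k<n$ times, and its posterior mean is $x$. Take a continuation given by backward induction, and suppose that its next pull is arm 2. We claim that, conditionally on this state,
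$$\mathbb E[(\theta_2-\theta_3)\mathbf 1\{J=i_*\}]>0\quad\text{for all }x\ge x_0,\tag{13}$$
where $x_0$ depends only on $K,n,\sigma,\sigma_*$. In Steps 1 to 4, all probabilities are conditional on the state.

Put $Z=\mathbf 1\{i_*=J\}-\mathbf 1\{i_*=1\}$, which vanishes when $J=1$. Arms 2 and 3 are exchangeable in the state, so the left side of (13) equals $\mathbb E[(\theta_2-\theta_3)Z]$.

Let $\omega(a,b)=(v_k-v_{k+a})+(v_0-v_b)$ and
$$\omega_+=\max\{\omega(a,b):a+b\le n-k,\ b\ge1\}.$$
Since $\omega$ is strictly increasing in $b$, we can fix $\omega_0\in(0,\omega_+)$ such that $\omega(a,b)\le\omega_0$ whenever $a+b\le n-k-1$. Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2/\omega_0>1/\omega_+$. Call a quantity *negligible* if it is $O(e^{-(1+c)x^2/(2\omega_+)})$ for some $c>0$ as $x\to\infty$.

*Step 2: $\mathbb EZ$ is not negligible.* Let $(a,b)$ attain $\omega_+$, and let $\lambda=(v_0-v_b)/\omega_+\in(0,1]$. Consider the competing policy that pulls arm 1 $a$ times and arm 2 $b$ times. It recommends arm 2 if $\bar\mu_1\le\lambda x$ and $\bar\mu_2\ge\lambda x+c_2$, and arm 1 otherwise. Choose $c_2$ so that $p_2\ge3/4$ on this event, which gives $\mathbb E[Z\mid H]\ge1/2$ there.

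Under this policy, $\bar\mu_1\sim\mathcal N(x,(1-\lambda)\omega_+)$ and $\bar\mu_2\sim\mathcal N(0,\lambda\omega_+)$ are independent. The event therefore has probability at least $e^{-x^2/(2\omega_+)-O(x)}$, also when $\lambda=1$. Our optimal continuation does at least as well, so
$$\mathbb EZ\ge e^{-x^2/(2\omega_+)-O(x)}.\tag{14}$$

*Step 3: the dominant event.* Return to the optimal continuation. If $J=j\ne1$, then $p_j\ge1/K$, which forces $\bar\mu_j\ge\bar\mu_1-c_3$.

A martingale $M$ started at $0$, with conditionally Gaussian increments and predictable variation $\langle M\rangle$, satisfies
$$\mathbb P(M\ge t,\ \langle M\rangle\le\omega)\le e^{-t^2/(2\omega)}\qquad(t\ge0)$$
at its final time, by the exponential martingale. The variable $\bar\mu_j-\bar\mu_1+x$ is the final value of such a martingale. Its variation is $\omega(a,b)$, where $a$ and $b$ count the further pulls of arms $1$ and $j$. Likewise, $x-\bar\mu_1$ has variation $\omega(a,0)\le\omega_0$, because the next pull goes to arm 2. Let
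$$\mathcal G=\{J=2,\ \text{no arm }j\ge3\text{ is pulled},\ \bar\mu_2\ge\epsilon x\}.$$
Then $\mathbb P(\mathcal G)\le e^{-(x-c_3)^2/(2\omega_+)}$. The event $\mathcal B=\{J\ne1\}\setminus\mathcal G$ is covered by two cases.

- $J=j\ne1$ and some arm outside $\{1,j\}$ is pulled. This includes every outcome with $J\ge3$. The variation is at most $\omega_0$, so the probability is at most $Ke^{-(x-c_3)^2/(2\omega_0)}$.
- $J=2$ and $\bar\mu_2<\epsilon x$. Then $x-\bar\mu_1\ge(1-\epsilon)x-c_3$, which has probability at most $e^{-((1-\epsilon)x-c_3)^2/(2\omega_0)}$.

So $\mathbb P(\mathcal B)$ is negligible. Since $\theta_2-\theta_3\sim\mathcal N(0,2u)$, Hölder's inequality with a large fixed exponent shows that $\mathbb E[(\theta_2-\theta_3)Z\mathbf 1_{\mathcal B}]$ is negligible too.

*Step 4: the sign on $\mathcal G$.* Condition on a history in $\mathcal G$. The coordinates of $\theta$ are independent, $Z$ is nondecreasing in $\theta_2$, and $\mathbb E[Z\mid H]\ge0$ by optimality of $J$. Therefore
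$$\mathbb E[\theta_2Z\mid H]\ge\bar\mu_2\,\mathbb E[Z\mid H]\ge\epsilon x\,\mathbb E[Z\mid H].$$
Let $Z'$ be $Z$ computed with arm 3 deleted. Arm 3 is unpulled, so $\mathbb E[\theta_3Z'\mid H]=0$. Also $|Z-Z'|\le\mathbf 1\{\theta_3>\theta_2\}$. By Cauchy–Schwarz,
$$|\mathbb E[\theta_3Z\mid H]|\le\sqrt u\,e^{-\epsilon^2x^2/(8u)},$$
and the product of this bound with $\mathbb P(\mathcal G)$ is negligible. Altogether, $\mathbb E[(\theta_2-\theta_3)Z]$ is at least $\epsilon x\,\mathbb EZ$ minus a negligible term. By (14) this is positive for large $x$. There are finitely many values of $k$, so (13) follows.

*Step 5: the policy.* Take a backward-induction policy for $P_0$. By symmetry we may assume that it first pulls arm 1. Consider the first moment at which it is about to pull or recommend another arm. Arms $2,\dots,K$ are exchangeable then, so relabelling them from that moment on preserves optimality.

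Choose, as a function of the current history, the relabelling that maximises the conditional expectation of $(\theta_2-\theta_3)\mathbf 1\{J=i_*\}$. The maximum is nonnegative, since swapping arms 2 and 3 changes the sign. Histories in which this moment never occurs contribute zero, by symmetry. It remains to show that the maximum is positive with positive probability.

With positive probability, the reward stack of arm 1 keeps its posterior mean above $x_0$ after each of its first $n-1$ pulls and puts it below $-x_0$ after the $n$-th. On this event, if another arm is ever pulled, we may label it 2, and (13) applies. Otherwise, for $x_0$ large, $p_1<1/K$ at the end and another arm is recommended. Labelling it 2 gives $\mathbb E[(\theta_2-\theta_3)\mathbf 1\{i_*=2\}\mid H]>0$. ∎

### B.2 Proof of Theorem 2

Let $x_s(\mu)=\mathbb E_\mu[\mathrm{ex}(\pi_s,\mu)]\ge0$, so that $R_m=\frac1m\sum_{s\le m}x_s$. The policy $\pi_s$ is a function of the first $s-1$ task vectors and of independent noise. By Pinsker's inequality, the laws of these variables under $P_\mu$ and $P_{\mu'}$ are within total variation $\sqrt s\,\|\mu-\mu'\|/(2\sigma_*)$.

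Suppose that $\mu^0,\dots,\mu^k$ satisfy $\sqrt s\sum_j\|\mu^j-\mu^0\|\le\sigma_*$. The minimum of the $k+1$ densities then has mass at least $1/2$, so
$$\sum_{j=0}^kx_s(\mu^j)\ge\frac12\inf_\pi\sum_{j=0}^k\mathrm{ex}(\pi,\mu^j).\tag{15}$$

**(a)** Let $h_s=\sigma_*/(K\sqrt s)$ and $\mathcal A_s=\{\mu\in\mathcal A:\mu+h_s\mathbf e_i\in\mathcal A\text{ for all }i\}$. Translation is continuous in $L^1$, so there is $s_0$ such that $|\mathcal A_s|\ge|\mathcal A|/2$ and $h_s\le1$ for $s\ge s_0$. For such $s$, (15) and Lemma 6 give
$$(K+1)\int_{\mathcal A}x_s\ \ge\ \int_{\mathcal A_s}\Big(x_s(\mu)+\sum_ix_s(\mu+h_s\mathbf e_i)\Big)d\mu\ \ge\ \frac{c|\mathcal A|h_s^2}{4}.$$
Summing over $s_0\le s\le m$ proves the first claim.

Suppose that $mR_m/\log m\to0$ on a set of positive measure. By Egorov's theorem, the convergence is uniform on a bounded subset of positive measure. This contradicts the first claim.

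**(b)** Let $\zeta=\mathbf e_2-\mathbf e_3$. For a shift of the mean alone, (9) reads $f''=\mathbb E[\varphi(S^2-\|a\|^2)]$, so $|f''|\le\|a\|^2$. Taylor's formula then gives, for every policy,
$$\big|\mathrm{err}(\pi,P_{h\zeta})-\mathrm{err}(\pi,P_0)+h\beta_\pi\big|\le\frac{h^2}u,\qquad\beta_\pi=\frac1u\,\mathbb E_0[(\theta_2-\theta_3)\mathbf 1\{J=i_*\}].$$
Lemma 7 provides an optimal policy with $\beta_\pi=\beta>0$. Swapping arms 2 and 3 provides one with $\beta_\pi=-\beta$. So for $h>0$,
$$\mathrm{opt}(P_{\pm h\zeta})\le\mathrm{opt}(P_0)-\beta h+h^2/u.$$
On the other hand, every policy satisfies
$$\mathrm{err}(\pi,P_{h\zeta})+\mathrm{err}(\pi,P_{-h\zeta})\ge2\,\mathrm{opt}(P_0)-2h^2/u.$$
Hence $\mathrm{ex}(\pi,h\zeta)+\mathrm{ex}(\pi,-h\zeta)\ge2\beta h-4h^2/u$.

Take $h=\sigma_*/(3\sqrt m)$. Then (15) applies to the pair $\pm h\zeta$ for every $s\le m$, and
$$R_m(h\zeta)+R_m(-h\zeta)\ge\frac{\beta\sigma_*}{3\sqrt m}-\frac2{9m}.$$
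This proves (b). ∎
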